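# Optimal Hierarchical Exploration When the Residual Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hierarchies speed up contextual bandits for users whose preferences lie near a coarse subspace. However, the regret bound of CoFineUCB requires each user's residual norm as input, and it grows with the full dimension even when the residual is zero. We determine, up to logarithmic factors, which guarantees are possible without this input. Our algorithm has one tuning parameter, an exploration budget $B$. With $n$ items per round and a budget large enough to learn the coarse space, its regret is $\tilde O\big(B+T(n\log n\,\|w_\perp^*\|^2/B)^{1/3}\big)$ for every user, in any ambient dimension. The full bound covers hierarchies of any depth and menus of any size. When menus are chosen adaptively, we prove a matching converse: for every algorithm, a single budget makes ours as good at all residual sizes simultaneously, up to logarithmic factors.

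## 1. Introduction

A recommender system that learns from clicks must spend some of its recommendations on finding out what a new user likes. This is expensive when items have many features, so it is natural to reuse what is known about earlier users. Yue, Hong & Guestrin (2012) do so with a feature hierarchy, in which most preferences lie near a $K$-dimensional subspace of the $D$-dimensional feature space.

The main theorem for their algorithm, CoFineUCB, has two limitations. Its bound is of order $D\sqrt T$ even for a user who lies exactly in the subspace. Its confidence intervals also use the user's distance from the subspace, the residual norm, which is unknown for a new user.

Without that knowledge, the system faces a trade-off. Exploring outside the subspace wastes the time of stereotypical users, while failing to explore harms atypical ones. The question is which combinations of guarantees can hold together.

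We answer this question up to logarithmic factors. Our algorithm, CoFineBudget, is given no residual norms, and its regret depends on the user's actual residual at every level of the hierarchy (Theorem 1). As its budget varies, it traces out all optimal trade-offs (Theorem 2). This also determines the best average regret over a population of user types.

## 2. The Learning Problem

In each round $t=1,\dots,T$:

- The system sees a nonempty compact *menu* $\mathcal X_t$ of at most $n$ vectors in the unit ball of $\mathbb R^D$, where $2\le n\le\infty$.
- It recommends $x_t\in\mathcal X_t$ and observes $y_t=x_t^\top w^*+\xi_t$, where $\xi_t$ is conditionally 1-sub-Gaussian.

The menu may depend on $w^*$, on the past, and on private randomness. We assume that $|x^\top w^*|\le1$ for every offered $x$, and that $\|w^*\|\le\bar S$ for a known $\bar S\ge1$, which enters only through logarithms. The regret is

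$$R_T(w^*)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top w^*-x_t^\top w^*\Big).$$

For a failure probability $\delta\in(0,1)$, let

$$L=\log(eT\bar S/\delta),\qquad J=1+\lceil\log_2T\rceil\le 2L,\qquad \delta_0=\delta/(8J).$$

The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of $L$.

## 3. Feature Hierarchies

A two-level hierarchy is a $K$-dimensional subspace of $\mathbb R^D$. The residual $w_\perp^*$ is the component of $w^*$ orthogonal to it.

To measure what a level of dimension $d$ and radius $S$ costs per round under budget $B$, define

$$\nu_d=\min\{n,d\}\cdot\min\{\log_2n,d\},\qquad \phi_B(d,S)=\min\Big\{S,\ \Big(\frac{\nu_dS^2}{B}\Big)^{1/3},\ \frac{d\sqrt{\nu_d}}{B}\Big\}.\tag{1}$$

The quantity $\nu_d$ is an effective menu size. It is at most $n\log_2n$, and it equals $d^2$ for unrestricted menus. Table 1 interprets the three terms.

| Term | Interpretation |
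|---|---|
| $S$ | ignore the level |
| $(\nu_dS^2/B)^{1/3}$ | correct mispredicted items as they appear |
| $d\sqrt{\nu_d}/B$ | also estimate all $d$ directions |

*Table 1.* Three ways of handling one level.

### 3.1. Deeper Hierarchies

In general, a hierarchy is a chain $\{0\}=\mathcal U_0\subsetneq\mathcal U_1\subsetneq\dots\subsetneq\mathcal U_H=\mathbb R^D$ with $\dim\mathcal U_h=K_h$. A user's cost is that of her most expensive level:

$$\Phi_B(w)=\max_{1\le h\le H}\phi_B\big(K_h,\operatorname{dist}(w,\mathcal U_{h-1})\big).$$

We use an orthonormal basis whose first $K_h$ vectors span $\mathcal U_h$ for every $h$.

## 4. Algorithm & Main Results

CoFineBudget (Algorithm 1) runs one learner for each target accuracy $\epsilon$. A learner *covers* the user if $\Phi_B(w^*)\le\epsilon$. It is designed to reach accuracy $\epsilon$ on such users within $T_\epsilon=B/\epsilon$ rounds, so that training it costs about $B$. Below, $C_1$ and $C_2$ are sufficiently large universal constants and $\Lambda=C_2L^4$.

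> **Algorithm 1** CoFineBudget
>
> 1. **input:** the hierarchy, $T$, $n$, $\bar S$, $\delta$, and a budget $B\ge\sqrt T$.
> 2. For each integer $i\ge0$ with $\epsilon_i=2^iB/T\le1/(48J)$, activate a learner with accuracy $\epsilon_i$ and score $Y^i=0$. If there is no such $i$, play arbitrarily.
> 3. **for** $t=1,\dots,T$:
>    - Select at most one active learner, choosing $i$ with probability $\pi_i=2^{-i-1}$.
>    - If $i$ is selected, let it play and learn from this round, and add $y_t/\pi_i$ to $Y^i$.
>    - If none is selected, play as the active learner of smallest index would, and update no learner.
>    - Deactivate every $i$ for which some active $i'>i$ has $Y^{i'}-Y^i>2\Lambda T\epsilon_{i'}$.

We now describe the learner with accuracy $\epsilon$. Its time index counts only the rounds from which it learns.

**Rescaling.** Let $Z=B\epsilon$, let $\gamma$ be the least positive integer with $\gamma\sqrt{\nu_\gamma}>Z$, and set

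$$a_d=\bar S\quad(d<\gamma),\qquad a_d=\epsilon\sqrt{\max\{1,Z/\nu_d\}}\quad(d\ge\gamma).$$

The learner multiplies coordinate $d$ of each action by $a_d$ and divides coordinate $d$ of the parameter by $a_d$. Rewards are unchanged, and every covered user now has small norm. The rest of the description uses these coordinates.

**Estimation.** Define

$$M_t=\gamma I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \bar y_t=x_t^\top M_{t+1}^{-1}\sum_{\tau<t}y_\tau x_\tau,$$

$$Q_t(w)=\gamma\|w\|^2+\sum_{\tau<t}(x_\tau^\top w-\bar y_\tau)^2,\qquad w_t=\operatorname*{argmin}_{w\in\mathcal C_t}Q_t(w).$$

The closed convex sets $\mathcal C_t$ shrink with time and are specified below. If $\mathcal C_t$ is empty, set $w_t=0$. Let $\beta=C_1\gamma L^2$.

If $\log_2n\ge\gamma$, the learner takes $\mathcal C_t=\mathbb R^D$ and plays the action maximizing $x^\top w_t+\sqrt\beta\,\|x\|_{M_t^{-1}}$. The next two steps define the learner when $\log_2n<\gamma$.

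**Action selection.** For $j\ge0$, put

$$d_j=2^j\gamma,\qquad k_j=\min\{n,2d_j\},\qquad \lambda_j=a_{d_j}^2/d_j,$$

and let $m$ be the first index with $\lambda_mk_m\le2\epsilon^2$. Define the width $c_t(x)=\sqrt{Z/\gamma}\,\|x\|_{M_t^{-1}}$.

If some action has $c_t(x)>1/2$, the learner plays it, and we call the round *forced*. Otherwise the round is *regular*. Let $u_t(x)$ be $x^\top w_t+8Jc_t(x)$ clipped to $[-1,1]$. The learner draws $x_t$ from a distribution $p_t$ on $\mathcal X_t$ that maximizes

$$\mathbb E_{x\sim p}\,u_t(x)+\zeta\sum_{j=0}^m\frac1{k_j}\log\det\big(\mathbb E_{x\sim p}\,xx^\top+\lambda_jI\big),\qquad \zeta=L^3\epsilon.\tag{2}$$

Write $\Sigma_t=\mathbb E_{p_t}xx^\top$ and $\omega_t(x)=\sum_{j=0}^mk_j^{-1}\|x\|^2_{(\Sigma_t+\lambda_jI)^{-1}}$.

**Constraints.** For $0\le j\le m$, *band* $j$ is the span of the eigenvectors of $\Sigma_t$ with eigenvalues in $(\lambda_j,\lambda_{j-1}]$, where $\lambda_{-1}=\infty$. Let $\Pi_t^j$ project onto it, and let $\Gamma_t^j=\Pi_t^j\Sigma_t$. Both matrices are zero in forced rounds. With $\ell=\log(2nJT/\delta_0)$, set

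$$G_t^0=(\ell\gamma/Z)M_t,\qquad G_t^j=\ell\,(a_{d_{j-1}}/\epsilon)^2I\quad(1\le j\le m).$$

Every action $x$ offered in a regular round $\tau$ starts one sequence in each band. Omitting the band index, it is

$$q_\tau=\Pi_\tau x,\qquad q_{r+1}=q_r-\Gamma_rG_r^{-1}q_r.$$

The set $\mathcal C_t$ consists of those $w$ that satisfy, for every such sequence and all $\tau<s\le t$,

$$\Big|(q_\tau-q_s)^\top w-\sum_{r=\tau}^{s-1}(q_r^\top G_r^{-1}\Pi_rx_r)\,y_r\Big|\le4\sqrt\ell\,\|q_\tau\|_{G_\tau^{-1}}.\tag{3}$$

These constraints evaluate an item using only feedback that arrives after it was offered. They therefore remain valid when menus depend on earlier noise. For finite $n$, each round requires convex programs of size polynomial in $n$, $D$ and $T$. We analyze their exact solutions.

The first lemma splits the prediction error into a known width and a part that is small in total.

**Lemma 1.** *Suppose the learner covers $w^*$ and $\log_2n<\gamma$. With probability at least $1-3\delta_0$, there are numbers $e_t\ge0$ with $\sum_{t\le T_\epsilon}e_t^2\lesssim L^7Z$ such that, in every regular round $t\le T_\epsilon$,*

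$$|x^\top(w_t-w^*)|\le8Jc_t(x)+e_t\sqrt{\omega_t(x)}\qquad\text{for all }x\in\mathcal X_t.$$

**Lemma 2.** *If a learner covers $w^*$, then with probability at least $1-4\delta_0$ its regret over its first $\lfloor T_\epsilon\rfloor$ rounds is $\lesssim L^4B$.*

These lemmas lead to the regret bound.

**Theorem 1.** *For every hierarchy, every $B\ge\sqrt T$ and every user, with probability at least $1-\delta$, CoFineBudget has regret*

$$R_T(w^*)\lesssim L^5\big(B+T\,\Phi_B(w^*)\big).$$

For two levels and $B\ge\nu_K^{1/4}\sqrt{KT}$, the coarse level contributes at most $B$, so

$$R_T(w^*)=\tilde O\left(B+T\min\Big\{\|w_\perp^*\|,\ \Big(\frac{\nu_D\|w_\perp^*\|^2}{B}\Big)^{1/3},\ \frac{D\sqrt{\nu_D}}B\Big\}\right).\tag{4}$$

To state the converse, call $\mathbf S=(S_1,\dots,S_H)$ a *type* if $1=S_1\ge\dots\ge S_H\ge0$. Its users are those with $\operatorname{dist}(w,\mathcal U_{h-1})\le S_h$ for all $h$. The stereotypical type is $\mathbf S_0=(1,0,\dots,0)$. Write $\Phi_B(\mathbf S)=\max_h\phi_B(K_h,S_h)$. For a given algorithm, let $\mathcal R(\mathbf S)$ be the supremum of its expected regret over users of type $\mathbf S$ and over menus, with independent $N(0,1)$ noise.

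**Theorem 2.** *Fix a hierarchy and any algorithm, and let $B=\max\{\mathcal R(\mathbf S_0),\sqrt T\}$. Then for every type $\mathbf S$,*

$$\mathcal R(\mathbf S)\gtrsim\frac{B+T\,\Phi_B(\mathbf S)}{\sqrt{\log(2T)}}.$$

Lemmas 1 and 2 and Theorem 1 are proved in Appendix A, and Theorem 2 in Appendix B.

Thus CoFineBudget, run with this $B$ and $\delta=1/(2T)$, matches the given algorithm on every type up to logarithmic factors. For example, let $K$ and $n$ be constant and $D\ge T$. An algorithm that gives stereotypical users regret $\tilde O(\sqrt T)$ can give users with constant residual regret $\tilde O(T^{5/6})$, and the exponent $5/6$ cannot be lowered.

## 5. Choosing the Budget

Suppose that users in the unit ball are drawn from a population $\mathcal W$. By Theorem 1, the average regret is $\tilde O(F(B))$, where $F(B)=B+T\,\mathbb E_{w\sim\mathcal W}\Phi_B(w)$.

Given $N$ independent existing profiles, one can minimize the empirical version of $F$ over $B\in\{2^i\sqrt T:0\le i<J\}$. Since $0\le\Phi_B\le1$, multiplicative Chernoff bounds show that, with probability $1-\delta$, the minimizer $\hat B$ satisfies

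$$F(\hat B)\lesssim\min_{B\ge\sqrt T}F(B)+TL/N.$$

Averaging Theorems 1 and 2 over types shows that tuning this one number is enough.

**Corollary 1.** *For any distribution over types, the least value of $\mathbb E\,\mathcal R(\mathbf S)$ over all algorithms is $\min_{B\ge\sqrt T}\{B+T\,\mathbb E\,\Phi_B(\mathbf S)\}$, up to powers of $\log(2T)$.*

For instance, take two levels and $T\ge K^2$. Suppose a fraction $q$ of users has residual up to $S$ and the rest have none. The optimal average regret is then, up to logarithms,

$$\nu_K^{1/4}\sqrt{KT}+\min\big\{qST,\ \ q^{3/4}\nu_D^{1/4}S^{1/2}T^{3/4},\ \ q^{1/2}\nu_D^{1/4}\sqrt{DT}\big\}.\tag{5}$$

Setting $q=1$ gives the minimax rate for a known residual bound. An algorithm told each user's type would therefore have the factor $q$ in all three terms. The factors $q^{3/4}$ and $q^{1/2}$ are the price of not being told.

## 6. Comparison with Baseline Approaches

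Table 2 lists earlier guarantees for two levels, with $\|w^*\|\le1$ and $S_\perp=\|w^*_\perp\|$.

| | Method | Needs $S_\perp$ | Regret, up to logarithms |
|---|---|---|---|
| 1 | CoFineUCB (Yue et al., 2012) | yes | $D\sqrt T$ |
| 2 | Jin (2026) | no | $\nu_D^{1/4}\sqrt{DT}$ |
| 3 | LowOFUL (Jun et al., 2019) | yes | $K\sqrt T+S_\perp T$ |
| 4 | Misspecified subspace (Foster et al., 2020) | no | $K\sqrt T+\sqrt KS_\perp T$ |
| 5 | Corralling (Pacchiano et al., 2020a) | no | $K^2\sqrt T$ if $S_\perp=0$, else $D^2\sqrt T$ |
| 6 | SquareCB (Foster & Rakhlin, 2020) | no | $n^{1/2}T^{3/4}$ |

*Table 2.* Earlier guarantees.

Up to logarithms, Theorem 1 implies each row with a budget that does not depend on the user:

- $B=\nu_D^{1/4}\sqrt{DT}$ gives rows 1 and 2.
- $B=K\sqrt T$ gives rows 3–5.
- $B=(n\log_2n)^{1/4}T^{3/4}$ improves row 6.

It also gives guarantees that no row provides. Let $K$ be constant, $D\ge T$ and $n=T^{1/4}$. Every row that gives stereotypical users $\tilde O(\sqrt T)$ is at least linear in $T$ for a constant residual, whereas (4) gives $\tilde O(T^{11/12})$.

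Yue et al. informally summarize their theorem as $\tilde O((K+S_\perp D)\sqrt T)$ for unit coarse norm and unit regularization. No algorithm attains that summary in our model. With $n=\infty$, $q=1$ and $S_\perp=D/\sqrt T\le 1$, (5) is of order $D\sqrt T$, while the summary is $K\sqrt T+D^2$.

## 7. Related Work

Jun et al. (2019) study nearly low-dimensional parameters with a known residual bound. The dimension-free $T^{3/4}$ rate goes back to Abe, Biermann & Long (2003), who also prove a lower bound of order $n^{1/4}T^{3/4}$.

The closest work on adaptive menus is that of Jin (2026), who determines the minimax rate without a hierarchy for $T\ge D^2$. Our lower bound borrows that paper's Gaussian planting, product menus and accounting of posterior precision. We add a recentering of the menu in every round, which keeps the hard instance indistinguishable from a stereotypical user.

Trade-offs between easy and hard instances were established by Lattimore (2015), Marinov & Zimmert (2021) and Zhu & Nowak (2022). Making exploration costly through a safe action is standard in that work. The outer loop of Algorithm 1 is regret balancing and elimination (Pacchiano et al., 2020b), in the randomized form of Pacchiano et al. (2022). Our rescaling lets logarithmically many learners cover all residual sequences.

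The learner also builds on known tools. The objective $Q_t$ comes from Abbasi-Yadkori et al. (2012), and (2) is a multiscale version of the log-determinant rule of Foster et al. (2020). The recursion behind (3) adapts the decorrelation method of Deshpande et al. (2018), who also note its reverse-time interpretation. We turn it into an online guarantee using the dyadic decomposition from the Rademacher–Menshov inequality.

## 8. Conclusion

When residuals are unknown and menus are adaptive, the optimal guarantees for a feature hierarchy form a one-parameter family, which CoFineBudget attains up to logarithmic factors. We have not optimized those factors or evaluated the algorithm empirically. The lower bound uses adaptive menus, and better trade-offs may be possible when menus are fixed in advance.

## A. Analysis of CoFineBudget

Write $f(x)=x^\top w^*$. Let $\mathbb E_t$ condition on the past and the current menu, before the algorithm randomizes.

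**Lemma 3.** *Let $\ell>0$, and let each $\alpha_t$ be determined before $\xi_t$ is drawn, with $|\alpha_t|\le\ell^{-1/2}$ and $\sum_t\mathbb E_t\alpha_t^2\le1$. With probability at least $1-2e^{-\ell}$, all partial sums of $\alpha_ty_t-\mathbb E_t[\alpha_ty_t]$ are at most $4\sqrt\ell$ in absolute value.*

*Proof.* Let $z=\pm\sqrt\ell\,\alpha_t$, so that $|z|\le1$. The average of $e^{zy_t}$ over the noise is at most $\exp(zf(x_t)+z^2/2)\le1+zf(x_t)+3z^2$. Hence

$$\exp\Big(\pm\sqrt\ell\sum(\alpha_ty_t-\mathbb E_t[\alpha_ty_t])-3\ell\sum\mathbb E_t\alpha_t^2\Big)$$

is a supermartingale. Apply Ville's inequality for each sign. ∎

### A.1. Preliminaries

Fix a learner that covers $w^*$, and let $T'=\lfloor T_\epsilon\rfloor$. We have $1\le Z\le T$, $T_\epsilon\le T\le B^2$ and $\sqrt{ZT_\epsilon}=B$. Since $\nu_1=1$, $\nu_{2d}\le4\nu_d$ and $\nu_d\le d^2$,

$$Z<\gamma\sqrt{\nu_\gamma}\le4Z,\qquad T_\epsilon a_\gamma^2=\max\{Z,Z^2/\nu_\gamma\}\le\gamma^2.\tag{6}$$

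If $a_{d_j}=\epsilon$, then $\lambda_jk_j\le2\epsilon^2$. Otherwise $\lambda_jk_j=\epsilon^2(Z/d_j)(k_j/\nu_{d_j})$, which is at most $2\epsilon^2$ once $d_j\ge Z$. Therefore

$$m+1\le J,\qquad a_{d_j}^2=\epsilon^2Z/\nu_{d_j}\quad(j<m).\tag{7}$$

**The parameter is small.** Let $\gamma\le d\le D$, and let $S$ be the norm of coordinates $d,\dots,D$ of $w^*$ before rescaling. By monotonicity, $\phi_B(d,S)\le\Phi_B(w^*)\le\epsilon$. The third term in (1) exceeds $\epsilon$, so $S\le a_d$.

Since $a_{2d}\ge a_d/2$, each block $[d_j,d_{j+1})$ contributes at most 4 to the rescaled squared norm. The coordinates below $\gamma$ contribute at most 1. So do all coordinates from $d_{J-1}$ onward, because $a_d$ is constant for $d\ge\max\{\gamma,Z\}$. After rescaling, therefore,

$$\|w^*\|^2\lesssim L,\qquad \sum_{i<\gamma}x_i^2\le\bar S^2,\qquad \sum_{i\ge d}x_i^2\le a_d^2\quad(d\ge\gamma),\tag{8}$$

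where $x_i$ denotes coordinate $i$ of any offered action.

**Regression.** Split the coordinates at $\gamma$. Fischer's determinant inequality, (6) and (8) give

$$\log\det(M_{T'+1}/\gamma)\le\gamma\log(1+T\bar S^2)+T_\epsilon a_\gamma^2/\gamma\le3\gamma L.$$

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) then gives

$$\sum_{t\le T'}\min\{1,\|x_t\|^2_{M_t^{-1}}\}\le2\log\det(M_{T'+1}/\gamma)\le6\gamma L.\tag{9}$$

The $\bar y_t$ are Vovk–Azoury–Warmuth forecasts. They satisfy (Cesa-Bianchi & Lugosi, 2006, Theorem 11.8)

$$\sum_{t\le T'}\big[(\bar y_t-y_t)^2-(f(x_t)-y_t)^2\big]\le\gamma\|w^*\|^2+\max_ty_t^2\,\log\det(M_{T'+1}/\gamma).$$

With $\Delta_t=\bar y_t-f(x_t)$, the left side equals $\sum\Delta_t^2-2\sum\Delta_t\xi_t$. By sub-Gaussianity, each of the bounds

$$\max_t y_t^2\lesssim L,\qquad 2\sum\Delta_t\xi_t\le\tfrac12\sum\Delta_t^2+4\log(1/\delta_0)$$

holds with probability at least $1-\delta_0$. For large enough $C_1$, they imply

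$$Q_{T'+1}(w^*)\le\beta.\tag{10}$$

Finally, first-order optimality of $w_t$ gives

$$\|w-w_t\|_{M_t}^2\le Q_t(w)-Q_t(w_t)\qquad\text{for all }w\in\mathcal C_t.\tag{11}$$

### A.2. Proof of Lemma 1

**Step 1: the bands.** Consider a regular round. The matrix $\Sigma_t$ has rank at most $n$. By (8), its eigenvalues after the largest $d_j-1$ sum to at most $a_{d_j}^2$. Thus $\operatorname{tr}[\Sigma_t(\Sigma_t+\lambda_jI)^{-1}]\le k_j$, and so $\mathbb E_{p_t}\omega_t\le J$. First-order optimality in (2) yields

$$u_t(x)+\zeta\omega_t(x)\le\mathbb E_{p_t}u_t+\zeta J\qquad(x\in\mathcal X_t).\tag{12}$$

In particular, $\omega_t(x)\le J+2/\epsilon$. Since $\epsilon\le1/(48J)$, this gives $2\epsilon\sqrt{\omega_t(x)}\le1/2$.

Let $x^{(j)}$ be the component of $x$ on the eigenvalues of $\Sigma_t$ that are at most $\lambda_j$. Working in an eigenbasis, we obtain, for every vector $g$,

$$\|x^{(j)}\|^2\le2\lambda_jk_j\omega_t(x)\le4a_{d_j}^2\omega_t(x),\qquad |g^\top\Pi_t^jx|\le\sqrt{2k_j\omega_t(x)}\,\|g\|_{\Gamma_t^j}.\tag{13}$$

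We next claim that

$$\sqrt\ell\,\|\Pi_t^jx\|_{(G_t^j)^{-1}}\le\mathbf 1\{j=0\}\,c_t(x)+2\epsilon\sqrt{\omega_t(x)}\le1.\tag{14}$$

For $j\ge1$, use $\|\Pi_t^jx\|\le\|x^{(j-1)}\|$. For $j=0$, use $\Pi_t^0x=x-x^{(0)}$, $M_t\succeq\gamma I$, and the bound $\sqrt Z\,a_\gamma/\gamma\le\epsilon$ from (6).

Fix a band and omit its index. Since $\Gamma_t=\mathbb E_t[\Pi_tx_tx_t^\top\Pi_t]$, (14) implies $0\preceq\Gamma_t\preceq G_t$. The matrices $G_t$ are nondecreasing in $t$.

**Step 2: the constraints hold at $w^*$.** Fix a sequence $(q_r)_{r\ge\tau}$ with $q_\tau\neq0$. Applying $(1-z)^2\le1-z$ to the eigenvalues of $G_r^{-1/2}\Gamma_rG_r^{-1/2}$ gives

$$\|q_{r+1}\|^2_{G_{r+1}^{-1}}\le\|q_r\|^2_{G_r^{-1}}-\|G_r^{-1}q_r\|^2_{\Gamma_r}.$$

Together with (14), this shows that $\alpha_r=q_r^\top G_r^{-1}\Pi_rx_r/\|q_\tau\|_{G_\tau^{-1}}$ meets the conditions of Lemma 3. Moreover,

$$\mathbb E_r\big[(q_r^\top G_r^{-1}\Pi_rx_r)y_r\big]=q_r^\top G_r^{-1}\Gamma_rw^*=(q_r-q_{r+1})^\top w^*.$$

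There are at most $nJT$ sequences. With probability at least $1-\delta_0$, therefore, $w^*$ satisfies all constraints (3). The rest of the proof is deterministic on this event and (10).

**Step 3: two feasible points.** Fix $s\le T'$, and let $v$ be the difference of two points of $\mathcal C_s$. Run the recursion backward by setting $v_s=v$ and $v_t=(I-G_t^{-1}\Gamma_t)v_{t+1}$ for $t<s$. Any sequence started in a round $t\le s$ satisfies $q_s^\top v=q_t^\top v_t$. Hence (3) gives

$$|q_t^\top(v-v_t)|\le8\sqrt\ell\,\|q_t\|_{G_t^{-1}},\tag{15}$$

which also holds trivially for $t=s$.

Since $(1-z)^2(1+z)\le1$ on $[0,1]$, we have $\|v_t\|_{G_t}^2+\|v_t\|_{\Gamma_t}^2\le\|v_{t+1}\|_{G_{t+1}}^2$. Summing over $t<s$ and using $\Gamma_s\preceq G_s$ gives

$$\sum_{t\le s}\|v_t\|_{\Gamma_t}^2\le2\|v\|_{G_s}^2.\tag{16}$$

**Step 4: the changing estimate.** For $t>T'$, put $w_t=w^*$ and $Q_t=Q_{T'+1}$. The values $Q_t(w_t)$ are nondecreasing and lie in $[0,\beta]$.

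For each dyadic subinterval $[s,s')$ of $[1,2^{J-1}+1)$, consider $v=w_s-w_{s'}$. This is zero if $s>T'$. Otherwise both points lie in $\mathcal C_s$, and (11) gives

$$\|v\|_{M_s}^2\le Q_{s'}(w_{s'})-Q_s(w_s).$$

These bounds telescope at each of the $J$ dyadic scales, so their total is at most $J\beta$.

The interval $[t,2^{J-1}+1)$ is a disjoint union of at most $J$ dyadic intervals, whose vectors $v$ sum to $w_t-w^*$. Let $g_t^j$ be the sum of the corresponding backward vectors $v_t$ in band $j$. If $G_t^j\preceq\rho_jM_t$ for all $t$, then (15), (16) and Cauchy–Schwarz give

$$|(\Pi_t^jx)^\top(w_t-w^*-g_t^j)|\le8J\sqrt\ell\,\|\Pi_t^jx\|_{(G_t^j)^{-1}},\qquad \sum_{t\le T'}\|g_t^j\|^2_{\Gamma_t^j}\le2J^2\rho_j\beta.\tag{17}$$

**Step 5: summing the bands.** By (7), we may take $\rho_0=\ell\gamma/Z$ and $\rho_j=\ell Z/(\gamma\nu_{d_{j-1}})$ for $j\ge1$. Because $\log_2n<\gamma$ and $\ell\lesssim L\log_2n$, we have $k_0\ell\lesssim L\nu_\gamma$ and $k_j\ell\lesssim L\nu_{d_{j-1}}$. With (6), this gives $k_j\rho_j\gamma\lesssim LZ$ for every $j$. Hence

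$$\sum_{t\le T'}k_j\|g_t^j\|^2_{\Gamma_t^j}\lesssim L^5Z.$$

Write $x=\sum_{j=0}^m\Pi_t^jx+x^{(m)}$. By (13) and the choice of $m$, $\|x^{(m)}\|\le2\epsilon\sqrt{\omega_t(x)}$. By (10) and (11), $\|w_t-w^*\|\le\sqrt{\beta/\gamma}$. Combining these with (13), (14) and (17) proves the stated error bound with

$$e_t=16J^2\epsilon+2\epsilon\sqrt{\beta/\gamma}+\sum_{j=0}^m\sqrt{2k_j}\,\|g_t^j\|_{\Gamma_t^j}.$$

Since $T_\epsilon\epsilon^2=Z$ and $m+1\le J$, we obtain $\sum_te_t^2\lesssim L^7Z$. ∎

### A.3. Proof of Lemma 2

Suppose first that $\log_2n\ge\gamma$. Then $\gamma^2\le4Z$ by (6). By (10) and (11), $\|w_t-w^*\|_{M_t}^2\le\beta$, so round $t$ costs at most $2\sqrt\beta\min\{1,\|x_t\|_{M_t^{-1}}\}$. By (9), the total is $\lesssim\gamma L^{3/2}\sqrt{T_\epsilon}\lesssim L^{3/2}B$.

Now suppose that $\log_2n<\gamma$. Since $Z/\gamma\ge1/4$, (9) gives

$$\sum_{t\le T'}\min\{1,c_t(x_t)\}\lesssim\sqrt{Z/\gamma}\,\sqrt{\gamma LT_\epsilon}=\sqrt L\,B.\tag{18}$$

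Up to a constant, this bounds the regret of the forced rounds.

In a regular round, clipping moves the index toward $f(x)\in[-1,1]$. Lemma 1 therefore gives

$$f(x)-e_t\sqrt{\omega_t(x)}\le u_t(x)\le f(x)+16Jc_t(x)+e_t\sqrt{\omega_t(x)}.$$

Apply $e_t\sqrt{\omega}\le\zeta\omega+e_t^2/(4\zeta)$ on both sides. Then (12) and $\mathbb E_{p_t}\omega_t\le J$ yield

$$\max_{x\in\mathcal X_t}f(x)\le\mathbb E_{p_t}[f+16Jc_t]+2J\zeta+\frac{e_t^2}{2\zeta}.$$

The last two terms sum to $\lesssim L^4B$, because $T_\epsilon\epsilon=Z/\epsilon=B$. By Azuma's inequality, replacing the expectations by their values at $x_t$ costs $\lesssim L^{3/2}\sqrt{T_\epsilon}\le L^{3/2}B$, with probability at least $1-\delta_0$. Inequality (18) bounds the remaining widths. ∎

### A.4. Proof of Theorem 1

The trivial bound $R_T\le2T$ suffices if no learner covers $w^*$, since then $B+T\Phi_B(w^*)\ge T/(96J)$. It also suffices if $B<\log(2/\delta_0)$, since $T\le B^2$. Assume that neither case occurs.

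Let $i_*$ be the first learner that covers $w^*$. All later learners also cover $w^*$, and $T\epsilon_{i_*}\le B+2T\Phi_B(w^*)$.

Time now counts all rounds. While learner $i$ is active, let $V_t^i$ be the cumulative expected regret of the action distributions it would have used in rounds $1,\dots,t$, whether or not it was selected. Let $F_t=\sum_{\tau\le t}\max_{\mathcal X_\tau}f$. Note that $\pi_iT=B/(2\epsilon_i)\ge24B$.

Apply Lemma 3 with $\alpha_t=\mathbf 1\{i\text{ is selected}\}/\sqrt{\pi_iT}$ and $\ell=\log(2/\delta_0)$. Since $\epsilon_i\ge1/B$, every active learner satisfies

$$|Y_t^i-(F_t-V_t^i)|\le4\sqrt{\ell T/\pi_i}\le\Lambda T\epsilon_i.\tag{19}$$

By a Chernoff bound, learner $i$ is selected at most $2\pi_iT=T_{\epsilon_i}$ times with probability at least $1-\delta_0$. Its selected rounds form an adaptive sequence of menus. For $i\ge i_*$, Lemma 2 thus bounds their total regret by $O(L^4B)$.

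For any adapted $X_t\in[0,2]$, we have $\mathbb E_te^{-X_t/2}\le e^{-\mathbb E_tX_t/4}$. So with probability at least $1-\delta_0$, the inequality $\sum\mathbb E_tX_t\le2\sum X_t+4\log(1/\delta_0)$ holds at all times. Take $X_t$ to be the regret of round $t$ if $i$ is selected, and zero otherwise. This gives $\pi_iV_t^i\lesssim L^4B$. For large enough $C_2$, therefore,

$$V_t^i\le\Lambda T\epsilon_i\qquad(i\ge i_*).\tag{20}$$

For $i'>i\ge i_*$, (19) and (20) imply $Y^{i'}_t-Y^i_t\le2\Lambda T\epsilon_{i'}$. Thus no learner that covers $w^*$ is ever deactivated.

If $i<i_*$ survives round $t$, its comparison with $i_*$ gives $V_t^i\le5\Lambda T\epsilon_{i_*}$. Its final active round adds at most 2.

The learner followed when none is selected always has index at most $i_*$. Writing $V^i$ for the final value of $V^i_t$, the sum of the conditional expected regrets is at most

$$\sum_{i\le i_*}V^i+\sum_{i>i_*}\pi_iV^i\lesssim J\Lambda(T\epsilon_{i_*}+B).$$

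Azuma's inequality adds $O(\sqrt{TL})$. The failure probabilities sum to at most $(7J+1)\delta_0\le\delta$. ∎

## B. Proof of Theorem 2

Notation in this appendix is local. We construct a random atypical user whose feedback is nearly indistinguishable from that of a fixed stereotypical user. The algorithm then explores too little to find her good items.

### B.1. Parameters

Fix a unit vector $e_1\in\mathcal U_1$. On the menu $\{\pm e_1\}$, the users $\pm e_1/(2\sqrt T)$ induce laws with divergence $1/2$. Pinsker's inequality gives $\mathcal R(\mathbf S_0)\ge\sqrt T/4$. Every type contains the stereotypical users, so $\mathcal R(\mathbf S)\ge B/4$.

Fix a level $h$, and put $d=K_h$, $S=S_h$ and $c=10^{-9}$. It remains to prove that

$$B+\mathcal R(\mathbf S)\gtrsim T\phi_B(d,S)/\sqrt{\log(2T)}.$$

This is immediate if $S=0$ or $B>T$. It is also immediate if $d<2/c^2$, because $T\phi_B(d,S)\le d^2B$. Assume that none of these holds, and let $d'=\lfloor c^2d\rfloor$.

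If $n\le d'$, take $b=1$ and $n_0=n$. Otherwise take

$$b=\min\{\lfloor\log n/\log d'\rfloor,\lfloor d'/2\rfloor\},\qquad n_0=\lfloor d'/b\rfloor.$$

In both cases $n_0\ge2$, $n_0^b\le n$ and $n_0b\le d'$. The number $\nu=n_0b^2$ satisfies both $\nu\gtrsim\min\{n,d\}$ and $\nu\gtrsim\nu_d/\log(2\min\{n,d\})$. Set

$$\epsilon=c^3\min\{S,\ (\nu S^2/B)^{1/3},\ d\sqrt\nu/B\}.$$

Then $\epsilon\gtrsim\phi_B(d,S)/\sqrt{\log(2T)}$. Indeed, if $\min\{n,d\}\le T$, this follows from the second bound on $\nu$. Otherwise $\nu\gtrsim B$ and $d\ge B$, so $\epsilon\gtrsim S$.

We may therefore assume that $T\epsilon>B/c$, and it suffices to show $\mathcal R(\mathbf S)\gtrsim T\epsilon$. Define

$$k=\lfloor d/2\rfloor-1,\quad m=\Big\lceil\frac{B\epsilon}{c\nu}\Big\rceil,\quad \bar N=\Big\lfloor\frac{\nu}{10\epsilon^2}\Big\rfloor,\quad \rho^2=\frac1{5m},\quad \sigma^2=\frac{5m\epsilon^2}{k}.$$

Substituting the definition of $\epsilon$ gives

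$$m\le T,\qquad m\sqrt\nu\le2c^2d\le ck,\qquad 80m\epsilon^2\le cS^2,\qquad \bar N\ge\frac{\nu}{20\epsilon^2}.\tag{21}$$

### B.2. Users and Menus

Choose a unit vector $e_2\in\mathcal U_h$ orthogonal to $e_1$. Draw $\theta\sim N(0,8\sigma^2I)$ on a $2k$-dimensional subspace of $\mathcal U_h$ orthogonal to both. The two users are

$$w^0=\tfrac12e_1,\qquad w=\tfrac12e_1+\tfrac S2e_2+\theta.$$

By (21), $\mathbb E\|\theta\|^2=80m\epsilon^2\le cS^2$. The user $w$ has type $\mathbf S$ whenever $\|\theta\|\le S/2$.

We first describe the process under $w$, whose law, averaged over $\theta$, we call $P$. There are $m$ phases of $\lfloor T/m\rfloor$ rounds. The *record* consists of the menus, actions and rewards, together with auxiliary variables specified below.

**Invariant.** At the start of each phase, the posterior of $\theta$ given the record is Gaussian, and its precision has trace at most $3k/(4\sigma^2)$.

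Given the invariant, at least $k+1$ eigenvalues of the posterior covariance are at least $\sigma^2$. We can thus choose a matrix $A$ with $k$ columns, all orthogonal to the posterior mean, such that $\|A\|\le1/\sigma$ and $A^\top\theta\sim N(0,I_k)$ given the record.

**Planting.** Split $n_0b$ coordinates into $b$ groups of size $n_0$. Let $\mathcal V$ be the set of $n_0^b$ unit vectors that have one entry $b^{-1/2}$ in each group. Consider four independent variables:

- $\chi$, distributed as the norm of a standard Gaussian vector in $\mathbb R^k$;
- $O$, a uniformly random $k\times n_0b$ matrix with orthonormal columns;
- $v^*$, uniform on $\mathcal V$;
- $z\sim N(0,(1-\rho^2)I_k)$.

The vector $\rho\chi Ov^*+z$ is standard Gaussian. The environment draws these variables from their conditional law given that this vector equals $A^\top\theta$. It adds $(\chi,O)$ to the record at once, and $v^*$ at the end of the phase.

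The vectors $u(v)=\sigma AOv$ have norm at most 1, and

$$u(v)^\top\theta=a\,v^\top v^*+v^\top\eta,\qquad a=\sigma\rho\chi=\epsilon\chi/\sqrt k.\tag{22}$$

Here $\eta=\sigma O^\top z\sim N(0,\sigma^2(1-\rho^2)I)$ is independent of $(\chi,O,v^*)$.

**Recentering.** Let $\mathbb E_t$ denote expectation under $P$ given the record at round $t$, and let $\mu_t=\mathbb E_t\theta$. The *safe* action $\frac{\epsilon}{40}e_1$ is always offered. Its mean is $\epsilon/80$ for both users. The *risky* actions are

$$x_t(v)=\tfrac12u(v)-\frac{u(v)^\top\mu_t}{S}\,e_2,\qquad v\in\mathcal V.$$

Their means are $0$ under $w^0$ and $\frac12u(v)^\top(\theta-\mu_t)$ under $w$.

Risky actions are offered only if $\|\mu_t\|\le S/2$ and fewer than $\bar N$ have been played in the current phase. In that case all are offered except one, which is chosen uniformly at random in each round. Thus every menu has at most $n$ actions, all in the unit ball. After the last phase, only the safe action is offered.

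**Proof of the invariant.** Once $v^*$ is recorded, every likelihood factor is Gaussian in $\theta$. The trace of the precision has three contributions:

- The prior contributes $k/(4\sigma^2)$.
- Each planting adds $\frac{\rho^2}{1-\rho^2}AA^\top$, which has trace at most $k/(4m\sigma^2)$.
- Each risky reward adds trace at most $1/4$. By (21), the total is at most $m\bar N/4\le k/(4\sigma^2)$.

Over all phases, these sum to at most $3k/(4\sigma^2)$.

### B.3. The Two Users Look Alike

Under $w^0$, let the environment generate menus and auxiliary variables from their conditional laws under $P$ given the record. This is a valid adaptive choice of menus. Call the resulting law $P_0$. In the chain rule for the divergence between the laws of the record, only risky rewards contribute.

Condition on the record and on a risky action $x_t(v)$. Its reward is $N(0,1)$ under $P_0$. Under $P$ it is $f+N(0,1)$, where $f=\frac12u(v)^\top(\theta-\mu_t)$. The density ratio is $g(y)=\mathbb E_t\,e^{fy-f^2/2}$, and

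$$(\log g)'(y)=\mathbb E_t[f\mid y]=\tfrac12u(v)^\top(\mu_t^+-\mu_t),$$

where $\mu_t^+$ is the posterior mean just after the reward.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\int g\log g\le\frac12\int g\,((\log g)')^2$ for a smooth density $g$ relative to $N(0,1)$, with both integrals taken against $N(0,1)$. This round therefore contributes at most $\frac12\mathbb E\|\mu_t^+-\mu_t\|^2$.

Posterior means form a martingale, so their increments are orthogonal. Hence, regardless of the horizon,

$$\mathrm{KL}(P\,\|\,P_0)\le\tfrac12\mathbb E\|\theta\|^2\le c/2.\tag{23}$$

### B.4. The Planted Action Remains Good

Fix a round $t$ in some phase. By (22),

$$u(v^*)^\top(\theta-\mu_t)=a\,(1-v^{*\top}\mathbb E_tv^*)+v^{*\top}(\eta-\mathbb E_t\eta).\tag{24}$$

Let $\hat v$ be a posterior draw of $v^*$ at round $t$. Then $\mathbb E[v^{*\top}\mathbb E_tv^*]$ is the expected fraction of groups in which $\hat v$ agrees with $v^*$.

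Fix a group. Condition on the record before the phase, on $(\chi,O,\eta)$, and on the other groups of $v^*$. Consider a reference experiment with the same rules for menus, actions and $\hat v$, but with this group's planted contribution removed from the rewards.

Its divergence from the experiment with planted index $l$ is $a^2/(8b^2)$ times the expected number of risky plays using $l$ in the reference experiment. These numbers sum to at most $\bar N$. By the inequalities of Pinsker and Jensen, $\hat v$ is correct in this group with probability at most

$$\frac1{n_0}+\sqrt{\frac{\bar Na^2}{16b^2n_0}}\le\frac12+\frac{a}{\epsilon\sqrt{160}}.$$

Since $\mathbb Ea\le\epsilon$, we obtain $\mathbb E[v^{*\top}\mathbb E_tv^*]\le0.6$. Three events can make (24) small:

- By Markov's inequality, $v^{*\top}\mathbb E_tv^*>0.8$ has probability at most $0.75$.
- By Chebyshev's inequality, $a<\epsilon/2$ has probability at most $4/k\le0.01$.
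- The last term of (24) has expected absolute value at most $2\,\mathbb E\max_v|v^\top\eta|\le4\sigma\sqrt{b\log n_0}$. Since $b\log n_0\le\sqrt\nu$, (21) bounds this by $4\epsilon\sqrt{5c}$. The term therefore exceeds $\epsilon/20$ in absolute value with probability at most $0.01$.

So with probability at least $0.23$, (24) is at least $\epsilon/20$, and $x_t(v^*)$ has mean at least $\epsilon/40$. The omitted risky action is chosen independently. With probability at least $0.11$, the planted action thus has mean at least $\epsilon/40$ and is not the omitted one.

### B.5. Regret

Under $P_0$ the expected regret is at most $B$, and each risky play costs $\epsilon/80$. The expected number of risky plays is therefore at most $80B/\epsilon$.

Choose $t$ uniformly among the rounds in the phases, of which there are at least $T/2$. Under $P_0$, the probability that round $t$ is a risky play, or that its phase reaches $\bar N$ risky plays, is at most

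$$\frac{160B}{\epsilon T}+\frac{80B}{\epsilon m\bar N}\le1760c.$$

By (23) and Pinsker's inequality, this probability is larger by at most $\sqrt c/2$ under $P$. Under $P$, the events $\|\theta\|>S/2$ and $\|\mu_t\|>S/2$ each have probability at most $4c$. These exceptional probabilities sum to less than $0.01$.

With probability at least $0.1$, then, the user has type $\mathbf S$, an action of mean at least $\epsilon/40$ is offered, and the algorithm plays the safe action. That round costs at least $\epsilon/80$. Hence some user of type $\mathbf S$ has expected regret at least $T\epsilon/1600$. ∎
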